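# The Number of Stages in the Multi-Stage Robust Chinese Remainder Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-stage robust Chinese remainder theorem (CRT) of Xiao, Xia and Wang recovers an integer from erroneous remainders by applying a single stage robust CRT to groups of moduli, then to groups of groups, and so on. In this paper, we determine what each stage is worth when the moduli may be chosen freely up to a bound $m$. We first show that the largest remainder error bound of a $k$-stage robust CRT with dynamic range at least $R$ is asymptotic to $m/(4\ln^{(k)}(R/m))$, provided that this $k$-fold logarithm tends to infinity and $R\le\exp(m^{1/6})$. We then fix the error bound at $\tau=m/(4K)$, where $K>3$, and limit the number $L$ of moduli. With unlimited stages and large $L$, the largest ratio of the dynamic range to $4\tau$, over all $m$, is exactly $e^{-c}q^L$. Here $q=\lceil K\rceil-1$, and $c>0$ is a constant that we find explicitly for every integer $K$. Finally, for small $\varepsilon$, $L\ge\varepsilon^{-3}$ and sufficiently large $m$, the least number of stages that reaches the ratio $(qe^{-\varepsilon})^L$ is
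$$c/\varepsilon+\log^*L-\log^*(1/\varepsilon),$$
up to an additive constant depending only on $K$. The converses cover all moduli and all groupings, including overlapping ones. They concern the multi-stage algorithm, which has one reference in each group, and not arbitrary decoders.

## I. Introduction

In phase unwrapping and in frequency estimation from undersampled signals, a large integer has to be recovered from remainders that all carry small errors. The robust CRT of [2], [3] does this for moduli $M\Gamma_1,\dots,M\Gamma_L$ with pairwise co-prime $\Gamma_i$ and errors below $M/4$. Xiao, Xia and Wang [1] extended it to arbitrary moduli and observed that it can be applied in several stages. They gave sets of moduli for which two stages tolerate more error than one, and a set for which a third stage helps some of the remainders. They left open how the groups and the number of stages should be chosen.

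Much of the later work takes the moduli as given. The single stage algorithm was simplified in [4], and the multi-stage algorithm was carried over to matrix moduli in [5]. The trade-off between dynamic range and error bound was characterized in [6]–[8]. In practice, however, the designer chooses the moduli, subject to a bound $m$ on their size and a required range $R$. The closest work on this problem is that of Yan, Gan, Liu and Hu [9]. They solved it for at most four moduli of the form $M\Gamma_i$, which are decoded in one stage. A search for moduli suited to least squares decoding is given in [10]. These results do not say whether further stages still help once the moduli are well chosen, or by how much.

In this paper, we answer this question when all remainders have a common error bound and the dynamic range is the least common multiple (lcm) of the moduli. We first show that the best $k$-stage error bound is asymptotic to
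$$\frac{m}{4\ln^{(k)}(R/m)}$$
when the iterated logarithm tends to infinity and $R\le\exp(m^{1/6})$. For example, when $R=m^2$ and $m\to\infty$, each additional stage improves the best possible error bound by an unbounded factor. We next fix the ratio of the error bound to $m$ and find the largest range for a given large number of moduli. Our main result, Theorem 3, gives the number of stages needed to approach that range, to within an additive constant. Its converse shows that two different costs must be added: one for using the moduli efficiently, and one for combining many groups.

Two ingredients of our constructions have precedents. The chain of moduli in Section IV is an integer form of the geometric series of beat wavelengths used in interferometry [11]. Recursive layers were used to enlarge the range of error-free residue arithmetic in [12].

Section II recalls the multi-stage robust CRT. Section III finds the best error bound with $k$ stages. Section IV treats a given number of moduli with unlimited stages, and Section V determines the number of stages needed. Section VI concludes the paper.

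## II. Multi-Stage Robust CRT

Let $M_1,\dots,M_L$ be distinct positive integers, and write $N=n_iM_i+r_i$ with $0\le r_i<M_i$. We observe integers $\tilde r_i=r_i+\Delta r_i$ with $0\le\tilde r_i<M_i$ and $|\Delta r_i|\le\tau$, where $\tau>0$. The task is to find the folding numbers $n_i$. The rounded average of the numbers $n_iM_i+\tilde r_i$ is then within $\tau$ of $N$.

**Proposition 1** ([1, Theorem 1]). *Let $0\le N<\operatorname{lcm}(M_1,\dots,M_L)$. The single stage algorithm with reference $M_1$ finds all the folding numbers if and only if*
$$-\gcd(M_1,M_i)/2\le\Delta r_i-\Delta r_1<\gcd(M_1,M_i)/2,\qquad 2\le i\le L.$$

We describe a multi-stage grouping by a tree. A *$k$-stage scheme* is a finite rooted tree with its leaves at level $0$ and its root at level $k$. Every node at level $t\ge1$ has one or more children at level $t-1$, one of which is its *reference*. Each leaf carries a modulus, and a modulus may appear at several leaves. Nodes with one child do nothing, so a scheme can always be padded to more stages.

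The *group* of a node $v$ is the set of moduli below it, and $\delta_v$ is their lcm. The node estimates $N\bmod\delta_v$ by applying the single stage algorithm to the estimates of its children. The *dynamic range* $D$ is the lcm at the root. When we count moduli, we count distinct ones.

The *gcds of the scheme* are the numbers $\gcd(\delta_u,\delta_z)$, where $u$ is the reference of a node and $z$ is any child of that node, including $u$. Put
$$T=4\tau.$$
The scheme *tolerates* $\tau$ if all its gcds exceed $T$. In particular, all its moduli then exceed $T$. This is the condition of [1, Theorems 2–4] with a common error bound. By Proposition 1 and induction on the level, it guarantees robust reconstruction for $0\le N<D$.

**Remark 1.** If $\tau$ is an integer and all moduli exceed $T$, the condition is also necessary for every node to work correctly. Take a lowest node with $\gcd(\delta_u,\delta_z)\le T$. The groups of $u$ and $z$ are disjoint, since a common modulus would divide this gcd. Let $N=\tau$, with error $-\tau$ on the group of $u$ and $+\tau$ elsewhere. The errors of the two estimates differ by $2\tau$, so the node fails by Proposition 1.

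Call two positive integers *linked* if their gcd exceeds $T$. Multiples of linked integers are linked. Write
$$w(a)=\ln(a/T),\qquad \Lambda(X)=\operatorname{lcm}(1,2,\dots,\lfloor X\rfloor).$$
If $a$ and $b$ are linked, then
$$w(\operatorname{lcm}(a,b))<w(a)+w(b), \tag{1}$$
and
$$a\le XT\quad\Longrightarrow\quad a\mid\Lambda(X)\,b. \tag{2}$$
The second statement holds because $a/\gcd(a,b)$ is an integer below $X$.

We use two standard facts about primes. First, $\ln\Lambda(X)\le1.04X$ [13, Theorem 12]. Second, both $\ln\Lambda(X)$ and $\sum_{p\le X}\ln p$ equal $X+O(X/\ln^2X)$ [14, Theorem 6.9].

Finally, $\exp^{(j)}$ and $\ln^{(j)}$ denote $j$-fold iterates, and $\log^*x$ is the least $j\ge0$ with $x\le\exp^{(j)}(1)$.

## III. Robustness Bound of $k$-Stage Robust CRT

We begin with an example in which two stages do far better than any single stage design.

**Example 1.** Multiply $\{3,4,5\}$ by each of the pairwise co-prime numbers $61,62,63,65,67$. This gives five groups of three moduli, the largest modulus being $335$. The gcds within each group are at least $61$, and the lcms of any two groups have gcd $60$. This two-stage scheme tolerates $\tau=14$ and has
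$$D=60\cdot61\cdot62\cdot63\cdot65\cdot67>6\times10^{10}.$$
By (2), a single stage scheme with moduli at most $335$ that tolerates $\tau=14$ has $D\le335\,\Lambda(335/56)=20100$, however many moduli it uses.

The last bound generalizes as follows.

**Lemma 1.** *Suppose that a $k$-stage scheme, $k\ge1$, tolerates $\tau$ and has moduli at most $m=KT$. Then*
$$D/T\le\exp^{(k-1)}\big(3K\Lambda(K)\big).$$
*If $K\le3$, then $D\le m$.*

*Proof.* Put $X_0=K>1$ and $X_{t+1}=X_t\Lambda(X_t)$. Suppose that all lcms at level $t$ are at most $X_tT$. By (2), a node $v$ at level $t+1$ with reference $u$ has $\delta_v\mid\Lambda(X_t)\delta_u$, so $\delta_v\le X_{t+1}T$. Hence $D\le X_kT$. Since
$$3X_{t+1}\le3X_te^{1.04X_t}\le e^{3X_t},$$
the first claim follows.

Let $K\le3$, and suppose that all children of $v$ have lcm at most $m$. For a child $z$, write $\delta_z=ag$ and $\delta_u=bg$ with $g=\gcd(\delta_z,\delta_u)>T$. Then $a,b\le2$, so $\delta_z/\delta_u\in\{1/2,1,2\}$. Thus $\delta_v$ is the largest of the $\delta_z$, and induction gives $D\le m$. ∎

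We now generalize the construction. Say that a scheme has *parameters* $(L,\mu,G,F)$ if it has $L$ moduli, the largest is $\mu$, all its gcds are at least the real number $G>0$, and $D=GF$. The following *lift* adds one stage.

- **Step 1:** Choose $n\ge2$ pairwise co-prime integers $\Gamma_1,\dots,\Gamma_n$ in $[F,(1+\eta)F]$, where $\eta>0$.
- **Step 2:** Make $n$ copies of the scheme, and multiply the moduli of the $i$th copy by $\Gamma_i$.
- **Step 3:** Join the copies under a new root, with any of them as reference.

The gcds within each copy are at least $GF=D$. At the new root we have the moduli $D\Gamma_i$, a system of the kind treated in [3]. The new scheme therefore has parameters satisfying
$$L'\le nL,\qquad G'=GF,\qquad F'=\prod_i\Gamma_i\ge F^n,\qquad \frac{\mu'}{G'}\le(1+\eta)\frac{\mu}{G}. \tag{3}$$

**Lemma 2.** *There is an absolute constant $F_*$ with the following property. Let a scheme have parameters $(L_0,\mu_0,G_0,F_0)$ with $F_0\ge F_*$. Let $r\ge1$ and $1<H\le\exp^{(r)}(F_0/\ln^2F_0)$, and put $Q=\max\{F_0^2,(\ln H)^5\}$. Then at most $r$ lifts give a scheme with parameters $(L,\mu,G,F)$ such that*
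$$H\le F\le4QH,\qquad \frac{\ln F}{L}\ge\frac{\ln F_0}{L_0},\qquad \frac{\mu}{G}\le e^{2/\ln F_0}\frac{\mu_0}{G_0},\qquad \mu\le2Q\mu_0.$$

*Proof.* Put $y(F)=F/\ln^2F$, which is increasing for $F\ge F_*$. In each lift we use primes from $[F,F+F/\ln F]$, in increasing order. If $F_*$ is large, there are at least two such primes, and their product is at least $\exp(F/(2\ln F))$. A *full* lift, which uses all of them, thus gives
$$y(F')\ge\sqrt{F'}\ge e^{y(F)}. \tag{4}$$

Let $F_j$ be the value of $F$ after $j$ lifts. While $y(F_j)<\ln H$, lift with the fewest primes, at least two, that make $y(F_{j+1})\ge\ln H$. If this is impossible, make a full lift. By (4), we have $y(F_s)\ge\ln H$ after some number $s\le r-1$ of lifts. Then make one last lift with the fewest primes, at least two, whose product is at least $H$. This is possible by (4).

We claim that $F_s^2\le Q$. This is clear if $s=0$. Otherwise write $F_s=Pp$, where $p\le2F_{s-1}$ is the last prime used. Either $P$ is a single prime, so that $P\le2F_{s-1}$, or $y(P)<\ln H$. For large $F_*$, every $Z\ge F_*$ with $y(Z)<\ln H$ satisfies
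$$2Z\le y(Z)^{5/4}<(\ln H)^{5/4}.$$
Since $y(F_{s-1})<\ln H$, both $P$ and $p$ are at most $(\ln H)^{5/4}$. This proves the claim.

The last lift gives $F\le\max\{4F_s^2,2F_sH\}\le4QH$. By (3), no lift decreases $(\ln F)/L$. Also $F_{j+1}\ge F_j^2$, so
$$\sum_j\frac1{\ln F_j}\le\frac2{\ln F_0},\qquad G=G_0F_0\cdots F_s\le G_0F_s^2\le G_0Q.$$
The bounds on $\mu/G$ and $\mu$ now follow from (3). ∎

For $m\ge1$, let $\tau_k(m,R)$ be the supremum of the $\tau$ tolerated by $k$-stage schemes with moduli at most $m$ and dynamic range at least $R$.

**Theorem 1.** *As $x=\ln^{(k)}(R/m)$ tends to infinity,*
$$\tau_k(m,R)=(1+o(1))\frac{m}{4x},$$
*uniformly in $k\ge1$ and in $m,R$ with $R\le\exp(m^{1/6})$.*

*Proof.* Suppose that such a scheme tolerates $\tau$, and put $K=m/T$. Since $R/m\le D/T$, Lemma 1 gives $e^x\le3K\Lambda(K)$. Hence $K\to\infty$ and $x\le(1+o(1))K$. This is the upper bound.

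For the lower bound, fix $0<\eta\le1/4$, and put $z=(1+\eta)x$ and $H=2zR/m$. Start with a single stage scheme on the primes up to $z$. It has $G_0=1$, $\mu_0\le z$ and $F_0=e^{(1+\eta+o(1))x}$. For large $x$,
$$F_0/\ln^2F_0\ge2ze^x.$$
If $k=1$, this scheme already has $F_0\ge H$, and $\mu_0=O(m^{1/6})$.

Let $k\ge2$. Repeated use of $ae^b\le e^{ab}$, valid for $a,b\ge1$, gives
$$H=2z\exp^{(k-1)}(e^x)\le\exp^{(k-1)}(2ze^x).$$
So Lemma 2 applies with $r=k-1$. Here $e^x\le\ln H=O(m^{1/6})$ and $F_0^2\le e^{3x}$. Consequently
$$\mu\le2z(\ln H)^5=O(m^{5/6}\ln m).$$

In both cases we have a $k$-stage scheme with $F\ge H$, $\mu/G\le(1+o(1))z$ and $\mu=o(m)$. Multiply its moduli by $\lfloor m/\mu\rfloor$. The moduli remain at most $m$, the gcds are at least $(1-o(1))m/z$, and the range is at least $(1-o(1))mH/z\ge R$. Since $\eta$ is arbitrary, the theorem follows. ∎

## IV. Dynamic Range with a Given Number of Moduli

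Each modulus costs a measurement, so we next limit their number. From now on we fix a real $K>3$ and consider moduli in $(T,KT]$. Put
$$q=\lceil K\rceil-1,\qquad c_0=\ln\frac{q^2}{K(q-1)}.$$
Since $q<K\le q+1$, we have $0<c_0<\ln\frac q{q-1}$. Constants, including those in $O(\cdot)$, may depend on $K$.

For a set $\mathcal B$ of moduli with lcm $\delta_{\mathcal B}$, define its *loss* by
$$\lambda(\mathcal B)=|\mathcal B|\ln q-w(\delta_{\mathcal B}).$$
A *cluster* is either a single modulus or the union of two disjoint clusters whose lcms are linked. It is *proper* if it has at least two moduli. A cluster is built by merges of three types.

**Type A: two single moduli.** Write them as $ag<bg$, where $g>T$ is their gcd. Then $a<b\le q$, so their lcm is at most $(q-1)KT$. The pair has loss at least $c_0$.

**Type B: a modulus $M$ and a proper cluster $\mathcal C$.** The lcm of $\mathcal C$ is multiplied by the integer $M/\gcd(M,\delta_{\mathcal C})\le q$. If this integer equals $q$, the loss does not change, and we call the merge and the modulus $M$ *free*. Otherwise the loss grows by more than $c_0$.

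**Type C: two proper clusters.** By (1), the loss of the union exceeds the sum of the two losses.

Thus every proper cluster has positive loss, and the total loss of the proper clusters present never decreases. In any sequence of merges that builds a proper cluster $\mathcal B$:

1. there are at most $\lambda(\mathcal B)/c_0$ merges that are of type A or are non-free of type B;
2. at every moment, the proper clusters present have total loss at most $\lambda(\mathcal B)$.

We refer to these as Properties 1 and 2.

The following *extension* produces merges of type B. Suppose that a cluster has largest modulus $\mu=KT$ and lcm $\rho\mu$. Let $a\ge2$ be an integer with $a+1/\rho<K$.

- **Step 1:** Multiply $T$ and all the moduli by $a\rho+1$. The largest modulus becomes $\mu'=(a\rho+1)\mu$.
- **Step 2:** Adjoin the modulus $a\rho\mu$.

The gcd of the new modulus and the lcm of the others is
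$$\rho\mu=\frac{\mu'}{a+1/\rho}>\frac{\mu'}K. \tag{5}$$
The result is a cluster with one more modulus, largest modulus $\mu'$ and lcm $a\rho\mu'$.

Call a cluster $\mathcal B$ *large* if $\delta_{\mathcal B}>KT/(K-q)$. A single modulus is never large. For a cluster whose largest modulus is $KT$, being large is exactly the condition for extension with $a=q$. Large clusters exist, since we can start from the modulus $1$ with $T=1/K$ and extend repeatedly with $a=2$. Define
$$c=c(K)=\inf\{\lambda(\mathcal B):\ T>0,\ \mathcal B\text{ a large cluster}\}\ \ge c_0. \tag{6}$$

To relate clusters to schemes, we define partitions $\mathcal P_0,\mathcal P_1,\dots$ of a set of moduli. The blocks of $\mathcal P_0$ are the single moduli. In *round* $t$, join two blocks of $\mathcal P_{t-1}$ by an edge if their lcms are linked. The blocks of $\mathcal P_t$ are the unions over the connected components. Every block is a cluster.

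If a scheme tolerates $\tau$, then
$$\text{every group at level }t\text{ lies in one block of }\mathcal P_t. \tag{7}$$
Indeed, by induction each child lies in a block of $\mathcal P_{t-1}$, and that block is equal or linked to the block of the reference. In particular, the moduli of the scheme form a cluster. Conversely, the merges that build a proper cluster of $\ell$ moduli give a scheme that tolerates $\tau$ and has at most $\ell-1$ stages.

**Theorem 2.** *Fix $K>3$, and let $L$ be sufficiently large. Over all $\tau>0$ and all schemes that tolerate $\tau$ and have at most $L$ moduli, none exceeding $KT$,*
$$\max D/T=e^{-c}q^L.$$
*If $(K-q)(q-1)>1$, then $c=c_0$. In particular, for every integer $K\ge4$,*
$$c=\ln\frac{(K-1)^2}{K(K-2)}.$$

*Proof.* We first show that the infimum (6) is attained. Given a large cluster $\mathcal B$, let $\mathcal C$ be the first large cluster formed while building it. Then $\lambda(\mathcal C)\le\lambda(\mathcal B)$ by Property 2, and $\delta_{\mathcal C}/T\le K^2/(K-q)^2$ by (1).

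Let $\mu$ be the largest modulus of $\mathcal C$. The integer $\rho=\delta_{\mathcal C}/\mu$ is also at most $K^2/(K-q)^2$. Lowering $T$ to $\mu/K$ keeps $\mathcal C$ a large cluster and does not increase its loss, which becomes
$$|\mathcal C|\ln q-\ln(K\rho).$$
Only finitely many numbers of this form lie below any given bound. Hence the infimum is attained by a large cluster $\mathcal B_*$ whose largest modulus is $KT$.

Extending $\mathcal B_*$ with $a=q$ preserves its loss. This gives $D/T=e^{-c}q^L$ for every $L\ge|\mathcal B_*|$. Conversely, the moduli of any scheme in the theorem form a cluster. If it is large, then $D/T\le e^{-c}q^L$ by (6). If not, then $D/T\le K/(K-q)$, which is smaller for large $L$.

Finally, the pair $\{q-1,q\}$ with $T=q/K$ has loss $c_0$, and it is large when $(K-q)(q-1)>1$. ∎

**Example 2.** For $K=4$ we have $q=3$ and $c=\ln(9/8)$. Extension gives
$$\{2,3\},\qquad\{14,18,21\},\qquad\{266,342,378,399\},$$
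with dynamic ranges $6$, $126$ and $7182$. Each set tolerates one sixteenth of its largest modulus, and has $D/T=8\cdot3^{L-2}$.

**Remark 2.** No decoder has a much larger growth factor than $q$. For integer $\tau$, cut each $[0,M_i)$ into at most $\lceil2K\rceil$ half-open intervals of length at most $2\tau$. Two integers whose remainders lie in the same intervals can produce the same observation. If the folding numbers are recoverable, these integers have the same folding numbers and so differ by less than $2\tau$. Thus $D\le2\tau\lceil2K\rceil^L$ for every decoder. For large $K$, the multi-stage robust CRT is within about one bit per modulus of this bound.

## V. Number of Stages Needed to Approach the Largest Range

The schemes of Theorem 2 add one modulus per stage. We now allow a loss of $\varepsilon$ per modulus. Let $S(m,L,\varepsilon)$ be the least number of stages of a scheme that has at most $L$ moduli, all at most $m$, tolerates $\tau=m/(4K)$, and has
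$$D\ge T\,(qe^{-\varepsilon})^L.$$

**Theorem 3.** *Fix $K>3$, and let $c$ be as in Theorem 2. There are $\varepsilon_0>0$ and $C$, depending only on $K$, such that*
$$\left|S(m,L,\varepsilon)-\Big(\frac c\varepsilon+\log^*L-\log^*\frac1\varepsilon\Big)\right|\le C$$
*whenever $0<\varepsilon\le\varepsilon_0$, $L\ge\varepsilon^{-3}$ and $m\ge e^{C/\varepsilon^2}L^5$. The lower bound on $S$ does not need the condition on $m$.*

The converse rests on two lemmas. The first says that blocks formed in $t$ rounds lose about $c/t$ per modulus or more.

**Lemma 3.** *There is a constant $A\ge c$, depending only on $K$, such that every proper block $\mathcal B$ of $\mathcal P_t$ satisfies*
$$w(\delta_{\mathcal B})\le|\mathcal B|\Big(\ln q-\frac c{t+A}\Big).$$

*Proof.* Write $\lambda=\lambda(\mathcal B)$. We must show that $|\mathcal B|\le(t+A)\lambda/c$.

We build $\mathcal B$ round by round. In round 1, start each proper block with a linked pair. Add its other moduli one at a time, each linked to an earlier modulus, which we call its *anchor*.

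In a round $j\ge2$, no two single-modulus blocks of $\mathcal P_{j-1}$ are linked, since they would have merged in round 1. So each single modulus that merges in round $j$ is linked to a proper block of $\mathcal P_{j-1}$. Choose one such block as its anchor. First add these moduli to their anchors, one at a time, and then finish the round by merges of type C.

Suppose that $M$ is free and its anchor has lcm $\delta$. Since $\delta$ divides the lcm of the cluster receiving $M$, we have $q\le M/\gcd(M,\delta)<K$. Therefore
$$M=q\gcd(M,\delta)>qT,\qquad \operatorname{lcm}(M,\delta)=q\delta. \tag{8}$$
A second free modulus with the same anchor would divide $q\delta$, and so would not increase the lcm at all. Hence each anchor receives at most one free modulus in a round. We count the moduli in four classes.

*Moduli that are not free.* By Property 1, there are at most $2\lambda/c_0$ of them.

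*Free moduli of round 1.* Such a modulus is $qg$ and its anchor is $bg$, where $g>T$ and $b\le q-1$. The anchor is at most $(q-1)KT/q<qT$, so it is not free, by (8). Different free moduli have different anchors. This class therefore has at most $2\lambda/c_0$ members.

*Later free moduli whose anchors are not large.* Charge each one to a pair of type A inside its anchor. The anchors containing a given pair are nested, and there is at most one in each round. Their lcm grows by a factor of at least $q$ after each charge, and it lies in $(T,KT/(K-q)]$ whenever a charge is made. So a pair is charged at most
$$A_1=1+\log_q\frac K{K-q}$$
times. By Property 1, this class has at most $A_1\lambda/c_0$ members.

*Later free moduli whose anchors are large.* A large anchor has loss at least $c$. By Property 2, each round has at most $\lambda/c$ large anchors. This class has at most $t\lambda/c$ members.

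Adding the four bounds proves the lemma with $A=(4+A_1)c/c_0$. ∎

The second lemma says that groups which are still small contribute little to groups that are much larger one stage later. Small groups cannot simply be deleted, since they may serve as references that connect the other groups, and since groups may overlap. We therefore keep track of common multiples.

Call a node $v$ *$X$-big* if $\delta_v>XT$. An *$X$-cover of level $t$* is a finite list of integers exceeding $T$ such that the lcm of each $X$-big node at level $t$ divides some entry. The *weight* of a list is the sum of $w$ over its entries.

**Lemma 4.** *Let a $k$-stage scheme tolerate $\tau$, and let $t<k$ and $X\ge10$. If level $t$ has an $X$-cover of weight $W$, then level $t+1$ has an $e^{X^2}$-cover of weight at most $(1+6/X)W$.*

*Proof.* Write $\Lambda=\Lambda(X)$. Call a node at level $t$ big if it is $X$-big, and small otherwise. Assign to each big node one entry of the cover that its lcm divides.

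Let $v$ be an $e^{X^2}$-big node at level $t+1$, with reference $u$. Let $\mathcal E_v$ be the set of entries assigned to its big children, and let $W_v$ be their weight. Let $D_v$ be the lcm of $\delta_u$ and these entries.

Every entry of $\mathcal E_v$ is linked to $\delta_u$. Apply (1) repeatedly, starting from the entry of $u$ if $u$ is big, and from $\delta_u$ if $u$ is small. This gives
$$w(D_v)\le W_v+\ln X. \tag{9}$$
By (2), the lcm of each small child divides $\Lambda\delta_u$, so $\delta_v\mid\Lambda D_v$. Hence $X^2<W_v+\ln X+1.04X$, and therefore
$$W_v\ge X^2/2.$$
In particular, $\mathcal E_v$ is not empty.

Choose a maximal family $v_1,\dots,v_h$ of such nodes whose sets $\mathcal E_{v_i}$ are pairwise disjoint. Then $h\le2W/X^2$. We change the list as follows.

- **Step 1:** Replace each $\mathcal E_{v_i}$ by the single entry $\Lambda D_{v_i}$, and mark it.
- **Step 2:** While two entries are linked, replace them by their lcm. Mark the lcm if either of them was marked.
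- **Step 3:** Delete the unmarked entries, and multiply the marked ones by $\Lambda$.

There are never more than $h$ marked entries. By (1) and (9), the final weight is at most
$$W+h(\ln X+2\ln\Lambda)\le W+3Xh\le(1+6/X)W.$$

It remains to check that we have a cover. After Step 2, no two entries are linked, and the lcm of every big node at level $t$ still divides an entry. Let $v$ be any $e^{X^2}$-big node at level $t+1$, with reference $u$. By maximality, $\mathcal E_v$ meets some $\mathcal E_{v_i}$. So $v$ has a big child $z$ such that $\Lambda\delta_z$ divides a marked entry $E$ present after Step 2.

We claim that $\delta_u\mid E$. If $u$ is small, then $\delta_u\mid\Lambda\delta_z$ by (2). If $u$ is big, then $\delta_u$ divides an entry. That entry is linked to $E$, because $\delta_u$ is linked to $\delta_z$, so it is $E$ itself.

The lcm of each big child of $v$ is linked to $\delta_u$, so by the same argument it divides $E$. The lcm of each small child divides $\Lambda\delta_u$. Thus $\delta_v\mid\Lambda E$, as required. ∎

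*Proof of Theorem 3.* Put $H=(qe^{-\varepsilon})^L$. We take $\varepsilon_0\le0.09$, so that $L\le\ln H\le L\ln q$ and $\log^*H=\log^*L+O(1)$. We decrease $\varepsilon_0$ further as needed.

We first prove the lower bound. Consider a $k$-stage scheme as in the definition of $S$. Put
$$X_0=\varepsilon^{-2}\ge\max\{K,10\},\qquad X_{j+1}=\exp(X_j^2).$$
Since $X_0<H$, there is a largest $r\ge0$ with $X_r<H$. The root is $X_r$-big. From $X_{j+1}^3\le\exp(X_j^3)$ we get $H\le X_{r+1}\le\exp^{(r+1)}(\varepsilon^{-6})$. Hence
$$r\ge\log^*L-\log^*(1/\varepsilon)-O(1). \tag{10}$$

No leaf is $X_0$-big, so the empty list is an $X_0$-cover of level 0. By Lemma 4, level $k$ has an $X_k$-cover of weight zero, which must be empty. The root is therefore not $X_k$-big, and $t=k-r$ is positive.

By (7), the lcms of the proper blocks of $\mathcal P_t$ form an $X_0$-cover of level $t$. By Lemma 3, its weight is at most $L(\ln q-c/(t+A))$. Apply Lemma 4 $r$ times. Then $D$ divides an entry of the resulting cover. Since $\sum_j6/X_j\le12\varepsilon^2$, we obtain
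$$L(\ln q-\varepsilon)\le w(D)\le e^{12\varepsilon^2}L\Big(\ln q-\frac c{t+A}\Big).$$
Thus $c/(t+A)\le\varepsilon+12\varepsilon^2\ln q$, which gives
$$t\ge c/\varepsilon-A-12c\ln q.$$
Adding (10) proves the lower bound on $k=t+r$.

We next prove the upper bound. Let $\ell=\lceil c/\varepsilon\rceil+C_2$, where $C_2$ is a positive integer constant chosen below. For small $\varepsilon_0$, we have $|\mathcal B_*|\le\ell\le2c/\varepsilon$. Extend $\mathcal B_*$ with $a=q$ until it has $\ell$ moduli. The $j$th extension multiplies the moduli by $O(q^j)$. We obtain a scheme with fewer than $\ell$ stages, largest modulus $\mu_0=e^{O(\ell^2)}$, and range $e^{-c}q^\ell\mu_0/K$.

All its gcds are at least $\mu_0/K_0$ for a constant $K_0<K$. For the finitely many gcds within $\mathcal B_*$, this holds because extension preserves their ratios to the largest modulus. For the others it follows from (5), since $\rho$ only increases. So for small $\varepsilon_0$ we may take the parameters
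$$G_0=e^{3/\ell}\mu_0/K,\qquad \ln F_0=\ell\ln q-c-3/\ell\ge\ell,$$
and we have $F_0\ge F_*$ and $F_0/\ln^2F_0\ge1/\varepsilon$.

Put $r=\log^*H-\log^*(1/\varepsilon)+1$. Then $r\ge1$ and $H\le\exp^{(r)}(1/\varepsilon)$. Lemma 2 gives a scheme with fewer than $\ell+r$ stages and parameters $(L',\mu,G,F)$ such that
$$F\ge H,\qquad \mu/G\le Ke^{-1/\ell},\qquad \mu\le e^{O(1/\varepsilon^2)}L^5. \tag{11}$$

We check that $L'\le L$. Since $\ell\le2c/\varepsilon$ and $L\ge\varepsilon^{-3}$, the number $Q$ of Lemma 2 satisfies
$$\ln(4Q)=O(1/\varepsilon+\ln L)\le C_1\varepsilon^2L,$$
with $C_1$ independent of $C_2$. Hence
$$\ln F\le L(\ln q-\varepsilon+C_1\varepsilon^2).$$
On the other hand, $\varepsilon-c/\ell\ge C_2\varepsilon/\ell\ge C_2\varepsilon^2/(2c)$, so
$$\frac{\ln F}{L'}\ge\ln q-\frac c\ell-\frac3{\ell^2}\ge\ln q-\varepsilon+\Big(\frac{C_2}{2c}-\frac3{c^2}\Big)\varepsilon^2.$$
Choosing $C_2\ge2cC_1+6/c$ gives $L'\le L$.

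Finally, if $C$ is large, the condition on $m$ and (11) give $m\ge2\ell\mu$. Multiply all moduli by $b=\lfloor m/\mu\rfloor$. Then
$$m\ge b\mu>m\Big(1-\frac1{2\ell}\Big)\ge me^{-1/\ell}.$$
By (11), $bG>m/K=T$. The scaled scheme therefore tolerates $\tau$ and has range $bGF>TH$. Its number of stages is at most
$$\ell+r=c/\varepsilon+\log^*L-\log^*(1/\varepsilon)+O(1).\qquad∎$$

The theorem also shows where the gains of Theorem 1 end.

**Corollary 1.** *No scheme with moduli at most $m$ and range greater than $m$ tolerates $\tau\ge m/12$. For fixed $0<\alpha<1/12$, sufficiently large $m$ and $m<R\le\exp(m^{1/6})$, the least number of stages of a scheme with moduli at most $m$ and range at least $R$ that tolerates $\tau=\alpha m$ is $\log^*(R/m)+O_\alpha(1)$.*

*Proof.* The first statement and the lower bound follow from Lemma 1. For the upper bound, apply Theorem 3 with $K=1/(4\alpha)$, $\varepsilon=\varepsilon_0$ and
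$$L=\big\lceil\max\{\varepsilon_0^{-3},\ln(KR/m)\}\big\rceil.$$
The condition on $m$ holds because $L^5=O(m^{5/6})$, and the range is at least $Te^L\ge R$. ∎

**Remark 3.** The two costs in Theorem 3 have different causes. Suppose that the algorithm of [1] is changed so that a node may compare its children along any spanning tree. Then (7) and Lemma 3 still hold, so $c/\varepsilon-A$ stages are still necessary. The iterated logarithms, however, depend on the common reference. For example, start from $m=2^n$ and take $n$ steps, halving the current modulus if it exceeds $2m/3$ and multiplying it by $3/2$ otherwise. Consecutive moduli have gcd greater than $m/6$, and the lcm is at least $3^{\lfloor n/2\rfloor}m$. So Lemma 1 does not extend to the changed algorithm.

## VI. Conclusion

We have measured the value of a stage in the multi-stage robust CRT when the moduli are chosen by the designer. In the range of Theorem 1, each stage adds one logarithm to the denominator of the best error bound. At a fixed relative error below $1/12$, the best dynamic range, measured in units of the error bound, eventually grows by exactly the factor $q$ per modulus. Under the conditions of Theorem 3, coming within $e^{-\varepsilon}$ of this factor takes $c/\varepsilon+\log^*L-\log^*(1/\varepsilon)+O(1)$ stages. This number is attained by first adding moduli one at a time and then combining scaled copies. We have not found a closed form for $c(K)$ when $(K-q)(q-1)\le1$, and we have not treated unequal remainder error bounds.

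## References

[1] L. Xiao, X.-G. Xia, and W. Wang, "Multi-stage robust Chinese remainder theorem," *IEEE Trans. Signal Process.*, vol. 62, no. 18, pp. 4772–4785, 2014. Statement numbers refer to arXiv:1303.3251.

[2] X. Li, H. Liang, and X.-G. Xia, "A robust Chinese remainder theorem with its applications in frequency estimation from undersampled waveforms," *IEEE Trans. Signal Process.*, vol. 57, no. 11, pp. 4314–4322, 2009.

[3] W. Wang and X.-G. Xia, "A closed-form robust Chinese remainder theorem and its performance analysis," *IEEE Trans. Signal Process.*, vol. 58, no. 11, pp. 5655–5666, 2010.

[4] G. Xu, "On solving a generalized Chinese remainder theorem in the presence of remainder errors," arXiv:1409.0121.

[5] G. Guo and X.-G. Xia, "Robust multidimensional Chinese remainder theorem (MD-CRT) with non-diagonal moduli and multi-stage framework," arXiv:2604.00995.

[6] L. Xiao, X.-G. Xia, and H. Huo, "Towards robustness in residue number systems," arXiv:1602.03115.

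[7] H. Xiao, Y. Huang, Y. Ye, and G. Xiao, "Robustness in Chinese remainder theorem," arXiv:1708.04089.

[8] G. Guo and X.-G. Xia, "Exact dynamic range–robustness tradeoff for Chinese remainder theorem under non-uniformly bounded remainder errors," arXiv:2609.22615.

[9] W. Yan, L. Gan, H. Liu, and S. Hu, "Moduli selection in robust Chinese remainder theorem: Closed-form solutions and layered design," arXiv:2511.22757.

[10] A. Akhlaq, R. McKilliam, R. Subramanian, and A. Pollok, "Selecting wavelengths for least squares range estimation," arXiv:1602.01906.

[11] C. E. Towers, D. P. Towers, and J. D. C. Jones, "Optimum frequency selection in multifrequency interferometry," *Opt. Lett.*, vol. 28, pp. 887–889, 2003.

[12] H. D. L. Hollmann, R. Rietman, S. de Hoogh, L. M. G. M. Tolhuizen, and P. Gorissen, "A multi-layer recursive residue number system," arXiv:1801.07561.

[13] J. B. Rosser and L. Schoenfeld, "Approximate formulas for some functions of prime numbers," *Illinois J. Math.*, vol. 6, pp. 64–94, 1962.

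[14] H. L. Montgomery and R. C. Vaughan, *Multiplicative Number Theory I: Classical Theory*. Cambridge Univ. Press, 2007.
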